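# Uniformly Convergent Parareal Methods for Parabolic Problems with Obstacles or Arbitrary Monotone Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract** We study scalar parabolic problems whose zero-order term is an arbitrary maximal monotone graph. This class contains obstacle problems and the stiff linear equations that occur in preconditioners for control-constrained optimization. We use the backward Euler scheme and a uniformly elliptic space discretization that satisfies a maximum principle together with its adjoint. We construct a parareal method that converges globally and linearly, down to any prescribed tolerance $\varepsilon$, with a factor that depends only on the ellipticity ratio. The factor is independent of the graph, the meshes, the final time and the number $N$ of time slabs. An iteration needs, per slab, one linear coarse solve and $O(\log(N/\varepsilon))$ independent fine solves. For linear problems one fine solve suffices. A recursive version computes $N_t$ time steps to polynomial accuracy with $O(N_t\log^2N_t)$ spatial solves in $N_t^{o(1)}$ sequential rounds. Finally, $O(\log N_t)$ iterations reproduce the condition number of the Schiela–Ulbrich preconditioner for distributed tracking problems up to a factor 4, for every inactive set and every regularization parameter.

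## 1 Introduction

We consider the time-parallel solution of

$$y_t+L(t)y+\beta(t,x,y)\ni f\quad\text{in }(0,T)\times\Omega,\qquad y(0)=y_0,\tag{1}$$

where $L(t)$ is a linear elliptic operator and $\beta(t,x,\cdot)$ is a maximal monotone graph in $\mathbb R^2$. Examples are potentials $\beta=V(t,x)y$ with $V\ge0$, monotone reactions of any stiffness, and one- or two-sided moving obstacles.

Let $\Omega_h$ be a finite grid and $X=\mathbb R^{\Omega_h}$. We equip $X$ with the maximum norm $\|\cdot\|_\infty$ and with the scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$ of $L^2(\mu)$, where $\mu$ is a probability measure with positive weights. Products and inequalities of grid functions are pointwise, and $\mathbf 1$ is the constant function. A matrix is *substochastic* if its entries are nonnegative and its row sums are at most one. With $\tau=T/N_t$ the discrete problem is

$$z^j-z^{j-1}+\tau L_jz^j+\tau\beta_j(\cdot,z^j)\ni\tau f^j,\quad 1\le j\le N_t,\qquad z^0=y_0.\tag{2}$$

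**Assumption 1** *Each $\beta_j(x,\cdot)$ is a maximal monotone graph. Each $L_j$ has nonpositive off-diagonal entries and satisfies $L_j\mathbf 1\ge0$.*

Most results also use the following ellipticity condition.

**Assumption 2** *We have $L_j^*\mathbf 1\ge0$. There are $\kappa\ge1$ and a self-adjoint positive semidefinite $\bar L$, with nonpositive off-diagonal entries and $\bar L\mathbf 1\ge0$, such that for all $j$ and all $v,w\in X$*

$$(\bar Lv,v)\le\kappa\,(L_jv,v),\qquad (L_jv,w)^2\le(L_jv,v)(\bar Lw,w).$$

For self-adjoint $L_j$ the two inequalities follow from $\kappa^{-1}\bar L\le L_j\le\bar L$ in the sense of quadratic forms. Thus the five-point discretization of $-\nabla\cdot(\sigma\nabla y)$ with $0<\sigma_0\le\sigma(t,x)\le\sigma_1$ is covered with $\kappa=\sigma_1/\sigma_0$, for Dirichlet or Neumann conditions. No regularity in $t$ or $x$ is required.

We split the time interval into $N$ slabs of $N_f$ steps and length $\Delta T=N_f\tau$. Let $F_n:X\to X$ be the fine propagator of slab $n$. The values $y_n=z^{nN_f}$ solve

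$$y_{n+1}=F_n(y_n),\qquad0\le n<N.\tag{3}$$

The parareal method [10] with coarse propagators $C_n$ is

$$y^{k+1}_{n+1}=F_n(y^k_n)+C_n(y_n^{k+1})-C_n(y^k_n).\tag{4}$$

Ulbrich [18] uses (4) inside the preconditioner of [16] for parabolic control problems. With control constraints, the equations to be solved have $\beta=\alpha^{-1/2}1_{\mathcal I}(t,x)\,y$, where $\alpha$ is a small regularization parameter and $\mathcal I$ is the inactive set. The condition number is estimated in [18] for exact solves, and the parareal version is tested numerically. With the usual backward Euler coarse step, (4) has no convergence rate that is uniform in $\alpha$ and $\mathcal I$.

*Example 1.* Let $L_j=L$, $Ly_0=\lambda y_0$ with $\lambda\ge0$, $f=0$ and $N_f\ge2$. Let $\mathcal I$ consist of all time levels that are not slab boundaries. Then $C_n=(I+\Delta TL)^{-1}$, while $F_n\to0$ as $\alpha\to0$. Put $g=(1+\lambda\Delta T)^{-1}$ and start from the coarse solution $y_n^0=g^ny_0$. Induction in (4) gives

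$$\lim_{\alpha\to0}\,(y_n^k-y_n)=(-1)^k\binom{n-1}{k}g^ny_0,\qquad n\ge1.$$

Since $g^N\ge\exp(-\lambda T)$, the error after $k$ iterations is of order $N^k$. The limit problem is an obstacle problem of the form (2).

Uniform linear convergence of parareal is well understood for linear autonomous problems [5, 8]; see [6] for a survey. Linear time-dependent operators are considered in [17], and by a different time-parallel method in [12]. For nonlinear problems, the bounds in [4] depend on Lipschitz constants and on the final time. For semilinear parabolic equations, Li, Lin, Wu and Zhou [9] recently proved a rate $\gamma_{\rm lin}+C\Delta T\ln N$ for $H^2$-regular initial iterates. This is a perturbation of the linear rate and needs small coarse steps. Time-parallel methods for the obstacle problem of American options were proposed in [2, 7]. We know of no earlier parareal-type method with a convergence rate that is uniform over obstacle problems, or over all monotone nonlinearities.

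In this paper we construct such a method. We run the fine solver from the current iterate *plus a constant* and record, at each grid point, the result as a function of that constant. The sequential sweep diffuses the correction linearly and passes it through these scalar functions. The resulting error is controlled by a local variance of the old error. Diffusion dissipates the same variance, and an inequality of Scarf [15] shows that the absorption returns at most half of it, whatever $\beta$ is.

Under Assumptions 1 and 2 we prove the following.

- With exact response functions, an error energy contracts by $1-1/(8\kappa)$ per iteration, and by $3/4$ for time-independent self-adjoint $L$ (Theorem 1 and Lemma 3). For linear problems this is an ordinary parareal method.
- For nonlinear problems, logarithmically many constants suffice. The error bound then decreases by $1-1/(40\kappa)$, respectively $0.95$, per iteration until the tolerance is reached (Theorems 2 and 3).
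- Recursion gives nearly linear work and subpolynomial sequential depth in $N_t$, at polynomial accuracy (Theorem 4).
- The linear method gives a provably accurate parallel version of the preconditioner in [18] for distributed tracking problems (Theorem 5).

If the exact linear propagator without $\beta$ serves as the coarse step, Assumption 2 can be dropped in the first two results. They then hold in the maximum norm with absolute constants.

Several ingredients have a history. Tabulating a slab propagator and interpolating is Nievergelt's method [13]; here a one-parameter table suffices, regardless of the size of $\Omega_h$. In the linear case our method is a weighted parareal scheme in the spirit of [1]. Measuring errors by their martingale part, and taking this part from the previous iterate, is familiar from backward stochastic equations [14, 3]. The potential in Section 3 is a gap function of Minty type [11].

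Section 2 develops the method with exact responses. Section 3 treats finite tables and the multilevel version. Section 4 returns to the preconditioner, and Section 5 concludes.

## 2 A parareal method based on response functions

### 2.1 Development of the method

Let $H_n$ be the propagator of slab $n$ for $\beta=0$ and $f=0$, that is, the time-ordered product of the matrices $(I+\tau L_j)^{-1}$ of that slab. The following comparison principle is all that we use about $\beta$.

**Lemma 1.** *Under Assumption 1, each step in (2) is uniquely solvable, $H_n$ is substochastic, and*

$$F_n(v)-F_n(w)\le H_n(v-w)_+\qquad\forall\,v,w\in X.\tag{5}$$

*Proof.* Write $I+\tau L_j=M-P$, where $M$ is the diagonal part. Then $P\ge0$ and $P\mathbf 1\le M\mathbf 1-\mathbf 1$. The functions $J_x=(M_{xx}+\tau\beta_j(x,\cdot))^{-1}$ are defined on $\mathbb R$, nondecreasing and $M_{xx}^{-1}$-Lipschitz. A step with right-hand side $r=z^{j-1}+\tau f^j$ is the fixed point equation $z=J(r+Pz)$. This is a contraction in the maximum norm.

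For two right-hand sides $r,\tilde r$, the difference $d$ of the solutions satisfies $Md_+\le(r-\tilde r)_++Pd_+$. The Neumann series shows that $(M-P)^{-1}$ has nonnegative entries. Hence $d_+\le(I+\tau L_j)^{-1}(r-\tilde r)_+$. This inverse is substochastic because $(I+\tau L_j)\mathbf 1\ge\mathbf 1$. Composing the steps gives the claim. □

Define the *local variance*

$$V_n(e)=H_n(e^2)-(H_ne)^2\ge0 .$$

The next lemma is Scarf's bound for the mean of a positive part, applied to (5).

**Lemma 2.** *Let (5) hold with substochastic $H_n$, and let $v-w=e+c\mathbf 1$ with $c\in\mathbb R$. Fix $x$ and put $d=(F_n(v)-F_n(w))(x)$ and $m=(H_ne)(x)+c$. Then*

$$d(d-m)\le\tfrac14V_n(e)(x),\qquad d^2\le m^2+\tfrac12V_n(e)(x).\tag{6}$$

*Proof.* Let $Z$ be a random variable that equals $e(\xi)+c$ with probability $H_n(x,\xi)$, and $c$ with the remaining probability. Its mean is $m$ and its variance is $s^2=V_n(e)(x)$. Using (5) in both directions gives $-\mathbb EZ_-\le d\le\mathbb EZ_+$. Therefore

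$$|d-\tfrac m2|\le\tfrac12\mathbb E|Z|\le\tfrac12\sqrt{m^2+s^2}.$$

Squaring gives the first inequality. The second follows from $2d(d-m)=d^2-m^2+(d-m)^2$. □

Let $G_n$ be a linear coarse approximation of $H_n$. It will not depend on $\beta$.

**Algorithm 2.1 Parareal with exact responses**

Given $y^k$, define the response functions

$$\varphi^k_{n,x}(c)=F_n(y_n^k+c\mathbf 1)(x),\qquad c\in\mathbb R.$$

Set $y_0^{k+1}=y_0$ and, for $n=0,\dots,N-1$,

$$y_{n+1}^{k+1}(x)=\varphi^k_{n,x}\big((G_n(y_n^{k+1}-y_n^k))(x)\big),\qquad x\in\Omega_h.$$

If $F_n$ is affine, this reads

$$y_{n+1}^{k+1}=F_n(y_n^k)+\pi_n\,G_n(y_n^{k+1}-y_n^k),\qquad\pi_n=F_n(\mathbf 1)-F_n(0).\tag{7}$$

This is (4) with $C_n=\operatorname{diag}(\pi_n)G_n$. The weights $\pi_n$ are survival probabilities, and they are computed once and in parallel. For nonlinear $F_n$ the algorithm is an idealization, which Section 3 makes implementable.

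We collect the properties needed for the analysis.

**Assumption 3** *The maps $F_n$ satisfy (5), and $H_n$, $G_n$ are substochastic. There are a number $\nu\in(0,\frac12]$, seminorms $|\cdot|_n$ on $X$, and nonnegative measures $\mu_0,\dots,\mu_N$ of mass at most one with $L^2$-seminorms $\|\cdot\|_n$, such that for all $a,b\in X$ and $n<N$*

$$\|G_na+(H_n-G_n)b\|_{n+1}^2+\tfrac12\int V_n(b)\,d\mu_{n+1}+|a|_n^2\le\|a\|_n^2+(1-\nu)|b|_n^2.\tag{8}$$

Inequality (8) concerns only the linear problem without $\beta$. Taking $b=0$ or $a=0$ gives

$$\|G_na\|_{n+1}^2+|a|_n^2\le\|a\|_n^2,\tag{9}$$

$$\|(H_n-G_n)b\|_{n+1}^2+\tfrac12\int V_n(b)\,d\mu_{n+1}\le(1-\nu)|b|_n^2.\tag{10}$$

**Theorem 1.** *Let Assumption 3 hold. For every initial guess, the errors $e^k_n=y_n^k-y_n$ of Algorithm 2.1 satisfy*

$$\|e_l^{k+1}\|_l^2+\sum_{n<l}|e_n^{k+1}|_n^2\le(1-\nu)\sum_{n<l}|e_n^k|_n^2,\qquad l\le N.$$

*In particular, $\|e^k_l\|_l^2\le(1-\nu)^k\sum_{n<N}|e_n^0|_n^2$ for $k\ge1$.*

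*Proof.* Fix $n$ and $x$, and let $c=(G_n(e_n^{k+1}-e_n^k))(x)$. Apply Lemma 2 with $v=y_n^k+c\mathbf 1$ and $w=y_n$. Since $x$ is arbitrary, we obtain the pointwise inequality

$$(e_{n+1}^{k+1})^2\le\big(G_ne_n^{k+1}+(H_n-G_n)e_n^k\big)^2+\tfrac12V_n(e_n^k).$$

Integration and (8) give

$$\|e_{n+1}^{k+1}\|_{n+1}^2+|e_n^{k+1}|_n^2\le\|e_n^{k+1}\|_n^2+(1-\nu)|e_n^k|_n^2.$$

Now sum over $n<l$ and use $e_0^{k+1}=0$. □

### 2.2 Application to parabolic problems

One backward Euler step of twice the slab length is an admissible coarse step.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, Assumption 3 holds with*

$$G_n=G=(I+2\Delta T\bar L)^{-1},\quad\mu_n=\mu,\quad|a|_n^2=((I-G)a,a),\quad\nu=\frac1{8\kappa}.$$

*(b) If in addition $L_j=\bar L$ for all $j$, it holds with $\nu=\frac14$.*

*(c) Without Assumption 2, let $G_n=H_n$. For every $l\le N$ and $x\in\Omega_h$, the first $l$ slabs satisfy Assumption 3 with $\nu=\frac12$ and $\|v\|_l=|v(x)|$.*

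*Proof.* For (a) and (b) we drop the index $n$ and put $B=2\Delta T\bar L$. The matrices $G$ and $H^*$ are substochastic by the proof of Lemma 1. Let $b^0=b$, and let $b^j+\tau L_jb^j=b^{j-1}$ be the $N_f$ steps of the slab. Then

$$E:=\|b\|^2-\|Hb\|^2=\sum_j\big(2\tau(L_jb^j,b^j)+\|b^j-b^{j-1}\|^2\big).$$

Since $H^*\mathbf 1\le\mathbf 1$, we have $\int V(b)\,d\mu\le E$.

Put $p=G(a-b)$, so that $a=b+(I+B)p$. Expanding gives

$$\|a\|^2-|a|^2=(Ga,a)=(Gb,b)+2(b,p)+\|p\|^2+(Bp,p),$$

and therefore

$$\|Hb+p\|^2+|a|^2-\|a\|^2=|b|^2-E-2(b-Hb,p)-(Bp,p).$$

By Assumption 2 and the Cauchy–Schwarz inequality,

$$2|(b-Hb,p)|=2\tau\Big|\sum_j(L_jb^j,p)\Big|\le E^{1/2}(Bp,p)^{1/2}\le\tfrac14E+(Bp,p).$$

Since $Hb+p=Ga+(H-G)b$, the left side of (8) is at most $\|a\|^2+|b|^2-\frac14E$. It remains to bound $E$ from below.

In case (b), Bernoulli's inequality gives $H^2=(I+\tau\bar L)^{-2N_f}\le G$ as quadratic forms. Hence $E\ge|b|^2$.

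In case (a), put $D=I-G$. This matrix commutes with $\bar L$, and as a quadratic form it is nonnegative and bounded by both $I$ and $B$. Thus $(\bar LDv,Dv)\le(\bar Lv,v)\le\kappa(L_jv,v)$, and

$$|b^{j-1}|^2-|b^j|^2=2\tau(L_jb^j,Db^j)+|b^{j-1}-b^j|^2\le2\tau\sqrt\kappa\,(L_jb^j,b^j)+\|b^{j-1}-b^j\|^2.$$

Consequently, for every $j\ge1$,

$$|b|^2\le\sqrt\kappa E+|b^j|^2\le\sqrt\kappa E+2\kappa\Delta T(L_jb^j,b^j).$$

Averaging over $j$ gives $|b|^2\le2\kappa E$.

For (c), let $\mu_l$ be the unit mass at $x$. Define $\mu_n$ backwards by $\int v\,d\mu_n=\int H_nv\,d\mu_{n+1}$, and put $|a|_n^2=\int V_n(a)\,d\mu_{n+1}$. Then $\|H_na\|_{n+1}^2+|a|_n^2=\|a\|_n^2$, so (8) holds with equality. □

Our iterations are causal in $n$, and $\|\cdot\|_n\le\|\cdot\|_\infty$. Case (c) therefore yields error bounds in the maximum norm. It allows dominant convection and degenerate diffusion, and it is useful when $H_n$ can be applied by a fast transform.

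## 3 A method with finitely many fine solves

### 3.1 Description of the method

Let $R>0$ satisfy $\|y_n\|_\infty\le R$ for all $n$. By (5), any $R\ge\|y_0\|_\infty+\sum_n\|F_n(0)\|_\infty$ is admissible, so such a bound costs one parallel pass. In this section we clip the output of $F_n$ to $[-R,R]$ and keep the name $F_n$. This preserves both (3) and (5).

By (5), the response functions $\varphi^k_{n,x}$ and the absorbed amounts

$$\psi^k_{n,x}(c)=c-\varphi^k_{n,x}(c)$$

are nondecreasing and 1-Lipschitz. We tabulate $\psi$ on a geometric grid, stretch the table slightly, and compensate by damping. Set

$$\rho=\nu/12,\qquad r=\sqrt{1+\rho},\qquad\theta=1/(1+\rho).$$

Choose $0<\delta\le R/2$. The *probes* are $0$ and $\pm\delta r^i$ for $0\le i\le i_*$, where $i_*$ is minimal with $\delta r^{i_*}\ge4R$.

**Algorithm 3.1 Parareal with tabulated responses**

Choose $y^0$ with $\|y_n^0\|_\infty\le2R$. For $k=0,1,\dots$:

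1. Compute $F_n(y_n^k+c\mathbf 1)$ for all slabs $n$ and all probes $c$ in parallel. Let $\tilde\psi_{n,x}$ be the piecewise linear interpolant of $\psi^k_{n,x}$ at the probes, extended by constants. Put $\tilde\varphi_{n,x}(c)=c-\tilde\psi_{n,x}(c/r)$.
2. Set $v_0^k=y_0$ and compute sequentially
$$v^k_{n+1}(x)=\tilde\varphi_{n,x}\big((G_n(v_n^k-y_n^k))(x)\big).\tag{11}$$
3. Set $y^{k+1}=(1-\theta)y^k+\theta v^k$.

The output is the last sweep $v^k$. The functions $\tilde\varphi_{n,x}$ are again nondecreasing and 1-Lipschitz.

### 3.2 Convergence properties

The interpolation error is proportional to the correction itself, and the seminorms $|\cdot|_n$ do not control it uniformly in $N$. We therefore add a convex potential that measures how strongly the error is absorbed. It is used only in the analysis. Define

$$g_{n,x}(a)=a-\big(F_n(y_n+a\mathbf 1)-y_{n+1}\big)(x),\qquad\Gamma_{n,x}(w)=\sup_{a\in\mathbb R}\,g_{n,x}(a)(w-a),$$

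$$\Phi(e)=\sum_{n<N}\Big(|e_n|_n^2+\frac\nu2\int\Gamma_{n,x}\big((G_ne_n)(x)\big)\,d\mu_{n+1}(x)\Big).$$

We write $|||e|||=\max_{n\le N}\|e_n\|_n$.

**Lemma 4.** *Let Assumption 3 hold. Each $\Gamma=\Gamma_{n,x}$ is convex and nonnegative, $\Gamma(0)=0$, and the supremum is attained between $0$ and $w$. Moreover,*

$$|\Phi(e)^{1/2}-\Phi(\tilde e)^{1/2}|\le\sqrt N\,|||e-\tilde e|||.\tag{12}$$

*Proof.* The function $g=g_{n,x}$ is nondecreasing and 1-Lipschitz, with $g(0)=0$. Hence $g(a)(w-a)\le0$ unless $a$ lies between $0$ and $w$. This gives the first statements.

The choice $a=w-g(w)/2$ shows that $\Gamma(w)\ge g(w)^2/4$. If $a$ is a maximizer between $0$ and $w$, then

$$\Gamma(w)-\Gamma(\tilde w)\le g(a)(w-\tilde w)\le|g(w)|\,|w-\tilde w|\le2\Gamma(w)^{1/2}|w-\tilde w|.$$

Thus $\Gamma^{1/2}$ is 2-Lipschitz. Put $d=e-\tilde e$. By the triangle inequality, the square of the left side of (12) is at most $\sum_n(|d_n|_n^2+2\nu\|G_nd_n\|_{n+1}^2)$. Now use $2\nu\le1$ and (9). □

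We first analyze an iteration with the infinite set of probes $\{0\}\cup\{\pm\delta r^i:i\in\mathbb Z\}$. Denote its table functions by $\hat\varphi_{n,x}$. They are also nondecreasing and 1-Lipschitz. For $c\ne0$, the intermediate value theorem shows that the interpolant at $c/r$ equals $\psi(c')$ for some $c'$ in the same probe interval. Then $c/c'\in[1,r^2]$. So for every $c$ there are $c'$ and $t$ with

$$\hat\varphi_{n,x}(c)=\varphi^k_{n,x}(c')+c-c',\qquad c=(1+t)c',\quad0\le t\le\rho.\tag{13}$$

**Lemma 5.** *Let Assumption 3 hold and let $y^k$ be arbitrary. Let $\hat v$ be the sweep (11) with $\hat\varphi$ in place of $\tilde\varphi$. Put $e=y^k-y$ and $\hat e=\hat v-y$. Then*

$$\Phi\big((1-\theta)e+\theta\hat e\big)\le\big(1-\tfrac25\nu\big)\Phi(e),\qquad|||\hat e|||^2\le\Phi(e).$$

*Proof.* Fix $n$ and $x$, and drop these indices from $G,H,V,g,\Gamma$. Put

$$w=(Ge_n)(x),\quad\eta=((H-G)e_n)(x),\quad s^2=V(e_n)(x),\quad\sigma^2=\eta^2+\tfrac12s^2.$$

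Let $c=(G(\hat e_n-e_n))(x)$ and take $c',t$ from (13). Define

$$m=w+c',\qquad q=m+\eta-\big(\varphi^k_{n,x}(c')-y_{n+1}(x)\big).$$

By (13),

$$\hat e_{n+1}(x)=\ell-q,\qquad\text{where }\ \ell:=(G\hat e_n+(H-G)e_n)(x)=m+\eta+tc'.\tag{14}$$

*Step 1: approximate monotonicity.* Let $a\in\mathbb R$ and apply Lemma 2 to $y_n^k+c'\mathbf 1$ and $y_n+a\mathbf 1$. The mean in that lemma is $m+\eta-a$, and the difference of the outputs is $m+\eta-a-(q-g(a))$. The first inequality in (6) becomes

$$(q-g(a))(m+\eta-a)\ge(q-g(a))^2-\tfrac14s^2.\tag{15}$$

Completing the square gives

$$(q-g(a))(m-a)\ge-\tfrac14(\eta^2+s^2)\qquad\forall\,a\in\mathbb R.\tag{16}$$

We draw three consequences. First, (15) with $a=0$ shows that

$$\Pi:=2q(m+\eta)-q^2+\tfrac12s^2\ge q^2.$$

Second, take $a=(m+w)/2$ in (16). Since $m-a=a-w=c'/2$, we obtain

$$-qc'\le2g(a)(w-a)+\tfrac12(\eta^2+s^2)\le2\Gamma(w)+\sigma^2.\tag{17}$$

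Third, for $a$ between $0$ and $m$, (16) gives $g(a)(m-a)\le(qm)_++\frac14(\eta^2+s^2)$. Also $2qm=\Pi+q^2-2q\eta-\frac12s^2\le3\Pi+\eta^2$. Hence

$$\Gamma(m)\le\tfrac32\Pi+\tfrac34\sigma^2.\tag{18}$$

*Step 2: the energy.* By (14), the definition of $\Pi$ and (17),

$$\hat e_{n+1}(x)^2+\Pi=\ell^2+\tfrac12s^2-2tqc'\le\ell^2+\tfrac12s^2+4\rho\,\Gamma(w)+2\rho\sigma^2.$$

Write $\langle\cdot\rangle=\sum_{n<N}\int\cdot\,d\mu_{n+1}$, $S=\sum_{n<N}|e_n|_n^2$ and $\hat S=\sum_{n<N}|\hat e_n|_n^2$. Then $\Phi(e)=S+\frac\nu2\langle\Gamma(w)\rangle$, and (10) gives $\langle\sigma^2\rangle\le(1-\nu)S$. We integrate the last display, apply (8), and sum over $n$, using $\hat e_0=0$. Summing over all $n$, or over $n<l$, gives

$$\max\big\{\hat S+\langle\Pi\rangle,\ \|\hat e_l\|_l^2\big\}\le(1-\nu)(1+2\rho)S+4\rho\langle\Gamma(w)\rangle\tag{19}$$

for every $l\le N$. The right side is at most $\Phi(e)$, which proves the second claim.

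*Step 3: the potential.* Let $e^+=(1-\theta)e+\theta\hat e$. Then

$$(Ge_n^+)(x)=w+\theta c=(1-\omega)w+\omega m,\qquad\omega=\theta(1+t)\in[\theta,1].$$

Since $\Gamma$ is convex and nonnegative, $\Gamma(w+\theta c)\le(1-\theta)\Gamma(w)+\Gamma(m)$. With (18) and the convexity of $|\cdot|_n^2$ we get

$$\Phi(e^+)\le(1-\theta)\Phi(e)+\theta\hat S+\tfrac34\nu\langle\Pi\rangle+\tfrac38\nu(1-\nu)S.$$

We have $\theta\ge\frac{24}{25}\ge\frac34\nu$. Therefore (19) yields

$$\Phi(e^+)\le(1-\theta)\Phi(e)+\theta\Big[(1-\nu)\Big(1+2\rho+\frac{3\nu}{8\theta}\Big)S+\frac23\cdot\frac\nu2\langle\Gamma(w)\rangle\Big].$$

Here $2\rho+\frac{3\nu}{8\theta}\le(\frac16+\frac{25}{64})\nu\le\frac7{12}\nu$ and $\frac23\le1-\frac5{12}\nu$. So the bracket is at most $(1-\frac5{12}\nu)\Phi(e)$. The first claim follows from $\frac5{12}\theta\ge\frac25$. □

We return to the finite table. For later use we also allow inexact sweeps.

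**Theorem 2.** *Let Assumption 3 hold and $\max_n\|y_n\|_\infty\le R$. In Algorithm 3.1, let $v^k$ be any approximation of the sweep (11) with values in $[-2R,2R]$ and with error at most $\zeta\ge0$ in $|||\cdot|||$. The exact sweep qualifies with $\zeta=0$. Then*

$$|||v^k-y|||\le\sqrt N\Big(1-\frac\nu5\Big)^k|||y^0-y|||+\frac{6\sqrt N}\nu(N\delta+\zeta).\tag{20}$$

*Proof.* Suppose that $y^k$ has values in $[-2R,2R]$, and let $v$ be the exact sweep (11). If $\|v_n\|_\infty\le2R$, the argument $c$ in (11) satisfies $|c|\le4R$. As in (13), $\tilde\varphi_{n,x}(c)=\varphi^k_{n,x}(c')+c-c'$, now with $|c-c'|\le\max\{\rho|c|,r\delta\}\le R$. Since $|\varphi^k_{n,x}|\le R$, we get $\|v_{n+1}\|_\infty\le2R$. By induction, all exact sweeps and all iterates have values in $[-2R,2R]$.

For $r\delta\le|c|\le4R$ the finite and the infinite table agree. For $|c|<r\delta$ both interpolants at $c/r$ lie between $\psi(0)$ and $\psi(\delta\operatorname{sign}c)$, so the tables differ by at most $\delta$. As $\hat\varphi_{n,x}$ is 1-Lipschitz and $G_n$ is substochastic,

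$$\|v_{n+1}-\hat v_{n+1}\|_\infty\le\|v_n-\hat v_n\|_\infty+\delta.$$

Hence $|||v^k-\hat v|||\le N\delta+\zeta$. With $e^k=y^k-y$, Lemmas 4 and 5 give

$$\Phi(e^{k+1})^{1/2}\le\Big(1-\frac\nu5\Big)\Phi(e^k)^{1/2}+\sqrt N(N\delta+\zeta),$$

$$|||v^k-y|||\le\Phi(e^k)^{1/2}+N\delta+\zeta.$$

Finally, $\Phi(e^0)^{1/2}\le\sqrt N|||e^0|||$ by (12). Summing the geometric series proves (20). □

This gives the main result for the parabolic problem.

**Theorem 3.** *Let Assumption 1 hold, and let $G_n$ and $\nu$ be given by one of the cases of Lemma 3. Let $\max_n\|y_n\|_\infty\le R$, $0<\varepsilon\le\frac12$ and $\delta=\nu\varepsilon R/(24N^{3/2})$. Then Algorithm 3.1 satisfies*

$$\max_n\|v_n^k-y_n\|\le\varepsilon R\qquad\text{for all }k\ge\frac5\nu\ln\frac{6\sqrt N}\varepsilon.$$

*In case (c) this holds in the maximum norm. Per slab, an iteration uses one application of $G_n$ and at most*

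$$5+\frac{50}\nu\ln\frac{96N^{3/2}}{\nu\varepsilon}$$

*fine solves. All fine solves of one iteration are independent. The conclusion remains true for inexact sweeps as in Theorem 2 with errors $\zeta\le N\delta$ in the same norm.*

*Proof.* We have $|||y^0-y|||\le3R$, so each term in (20) is at most $\varepsilon R/2$. There are $2i_*+3$ probes. We have $i_*\le1+\ln(4R/\delta)/\ln r$ and $\ln r\ge\theta\rho/2\ge\nu/25$. □

*Remark 1.* Suppose only that $\beta+c\,\mathrm{id}$ is maximal monotone, where $0\le c\tau<1$. Then $(1-c\tau)^jz^j$ solves a problem of the form (2) with step $\tau/(1-c\tau)$. The results apply to this problem, and undoing the scaling multiplies the error by at most $(1-c\tau)^{-N_t}$. This covers Allen–Cahn equations with quartic, logarithmic or double obstacle potential.

### 3.3 A multilevel version

The sweep (11) is itself a recursion with the comparison property (5), so the method can be applied to it again. We count costs in *steps*. A step is one time step of (2), or one solve with a matrix $I+t\bar L$, or a bounded number of pointwise operations and table evaluations on a grid function. The *work* is the total number of steps. The *depth* is the length of the longest chain of dependent steps.

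**Theorem 4.** *Let Assumptions 1 and 2 hold, $N_t\ge2$, $\max_j\|z^j\|_\infty\le R$ and $0<\varepsilon\le\frac12$. Put $\Lambda=\ln(N_t/\varepsilon)$. One can compute $\tilde z$ with $\max_j\|\tilde z^j-z^j\|\le\varepsilon R$ with*

$$\text{work}\le C\Lambda^2N_t,\qquad\text{depth}\le C\Lambda^6\exp\Big(C\sqrt{\ln N_t\,\ln(2\Lambda)}\Big),$$

*where $C$ depends only on $\kappa$. For fixed $\kappa$ and $\varepsilon\ge N_t^{-O(1)}$, the depth is $N_t^{o(1)}$.*

*Proof.* Call a recursion $z^j=S_j(z^{j-1})$, $1\le j\le n$, *admissible* if

$$S_j(v)-S_j(w)\le(I+\tau'L_j')^{-1}(v-w)_+\qquad\forall\,v,w\in X$$

for some $\tau'>0$ and some matrices $L_j'$ that satisfy Assumptions 1 and 2 with the given $\bar L$ and $\kappa$. The scheme (2) is admissible by the proof of Lemma 1. Admissible steps are nonexpansive in $\|\cdot\|$, because $|S_j(v)-S_j(w)|\le(I+\tau'L_j')^{-1}|v-w|$ and $(L_j'v,v)\ge0$. Their compositions satisfy (5). Hence Lemma 3(a) and the proof of Theorem 3 apply to every admissible recursion, with $\nu=1/(8\kappa)$.

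Fix an integer $p\ge2$. Consider an admissible recursion of length $n$ with solution bound $R'$ and tolerance $\varepsilon'R'$. If $n\le p$, we solve it sequentially. Otherwise we form $N=\lfloor n/p\rfloor$ slabs of $p$ steps and run Algorithm 3.1 as in Theorem 3. A final parallel pass from the slab boundaries gives all time levels, including the fewer than $p$ remaining ones. We clip the result to $[-R',R']$. Neither operation increases the error.

The steps of the sweep (11) satisfy

$$S_n(v)-S_n(w)\le(G(v-w))_+\le(I+2p\tau'\bar L)^{-1}(v-w)_+.$$

So the sweep is admissible, has length $N$, and has solution bound $2R'$. We solve it recursively with relative tolerance $\nu\varepsilon'/(48\sqrt N)$. This gives $\zeta\le N\delta$, as Theorem 3 requires.

There are at most $\ln N_t/\ln p$ levels of recursion. All relative tolerances are therefore at least $\varepsilon\,(\nu/(48\sqrt{N_t}))^{\log_2N_t}$. The numbers of iterations and of probes are thus at most $C\Lambda$ on the top level. On all levels they are at most $Q=C\Lambda^2\ge2$, independently of $p$. The work $W$ and the depth $\mathcal D$ satisfy

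$$W(n)\le CQ^2n+Q\,W(\lfloor n/p\rfloor),\qquad\mathcal D(n)\le Q\big(Cp+\mathcal D(\lfloor n/p\rfloor)\big).$$

Choose $p=\lceil\max\{Q^3,\exp\sqrt{\ln N_t\ln Q}\}\rceil$. Then $W(n)\le2CQ^2n$ on all levels. On the top level the work is at most $C\Lambda^2N_t+2CQ^3N_t/p$, which is the first bound. The depth is at most a constant times

$$p\,Q^{\ln N_t/\ln p}\le2Q^3\exp\big(2\sqrt{\ln N_t\ln Q}\big),$$

which is the second. □

## 4 A parareal-based preconditioner for optimality systems

Consider a tracking problem with distributed control and observation and with box constraints on the control. On $X^{N_t}$, with the scalar product $\tau\sum_j(\cdot,\cdot)$, define

$$(Az)^j=\frac{z^j-z^{j-1}}\tau+L_jz^j,\qquad z^0=0.$$

Let $\mathcal I$ be the inactive set of a semismooth Newton step. The reduced operator and the preconditioner of [16, 18] are

$$K=AA^*+\alpha^{-1}1_{\mathcal I},\qquad\hat K=\hat A\hat A^*,\qquad\hat A=A+\alpha^{-1/2}1_{\mathcal I}.$$

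The equation $\hat Az=f$ is of the form (2). Let $P_kf$ be the result of $k\ge1$ iterations (7) from the initial guess zero, followed by one parallel fine pass. The map $P_k$ is linear, and we replace $\hat K^{-1}$ by $P_k^*P_k$. Applying $P_k^*$ means performing the adjoint operations in reverse order, with the same cost and parallel structure. The coarse matrix $I+2\Delta T\bar L$ depends neither on $\alpha$ nor on $\mathcal I$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $G$ and $\nu$ from Lemma 3(a) or (b). Let $\alpha>0$ and let $\mathcal I$ be any subset of the space-time grid. If $\varepsilon_k:=\sqrt{N_t}\,(1-\nu)^{k/2}<1$, then*

$$(1-\varepsilon_k)^2\hat K^{-1}\le P_k^*P_k\le(1+\varepsilon_k)^2\hat K^{-1}$$

*as quadratic forms. In particular, for $k\ge\nu^{-1}\ln(9N_t)$ the spectral condition numbers satisfy*

$$\operatorname{cond}(P_k^*P_kK)\le4\operatorname{cond}(\hat K^{-1}K).$$

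*Proof.* Let $z=\hat A^{-1}f$. The initial errors are $e_n^0=-z^{nN_f}$. By Theorem 1 and (9), $\|e_n^k\|^2\le(1-\nu)^k\sum_j\|z^j\|^2$ for every $n$. The fine steps are nonexpansive, so after the final pass this bound holds on all $N_t$ time levels. Summation gives $\|P_kf-\hat A^{-1}f\|\le\varepsilon_k\|\hat A^{-1}f\|$ in $X^{N_t}$. The first claim follows from $\|\hat A^{-1}f\|^2=(\hat K^{-1}f,f)$. For the stated $k$ we have $\varepsilon_k\le\frac13$, which gives the second. □

Theorem 5 does not improve the dependence of $\operatorname{cond}(\hat K^{-1}K)$ on $\alpha$ and $\mathcal I$. It shows that the time parallelization adds no further dependence.

*Remark 2.* For this $P_k$ the logarithm cannot be removed. Take one grid point, $L_j=\bar L=1/\Delta T$, $\mathcal I=\emptyset$, $N\ge k+2$ and $N_f\ge2$. Then $K=\hat K$, $G=\frac13$ and $H_n=h\ge\exp(-1)$. If $z$ is the unit vector at $j=N_f$, then (7) gives $e_{k+1}^k=-(2h/3)^k$. The final pass spreads this error over $N_f$ time levels, so

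$$\|I-P_k\hat A\|\ge\exp(-1)\,5^{-k}\sqrt{N_f}.$$

On the other hand, $P_k\hat Az=z$ whenever $z$ vanishes at the slab boundaries. A bounded condition number therefore requires $k$ to grow at least like $\ln N_f$.

## 5 Conclusions

For scalar parabolic problems with a discrete maximum principle, a monotone zero-order term is no obstruction to parallelization in time, even if it is an obstacle that moves arbitrarily. The coarse level needs only the response of the fine solver to constant shifts. Under uniform ellipticity and an adjoint maximum principle, this gives a global convergence rate with one linear solve as the coarse step. It also gives a multilevel method with nearly linear work, and a condition number bound for a parareal-based preconditioner with control constraints.

We have not optimized the constants and report no numerical experiments. The linear method (7) costs essentially the same per iteration as classical parareal. For nonlinear problems the proven number of probes has a large constant, and it remains open whether a bounded number per iteration suffices. Systems, nonlinear diffusion and discretizations without a maximum principle are not covered.
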